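\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\MI}{\mathrm{I}}

\title{Limits of low-discrepancy training: independent samples are\\ nearly optimal for learning convex invariant classes in $L^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a learner can gain by replacing independent training points with a low-discrepancy sequence, or with any other point set chosen in advance. For every bounded, convex, symmetric and shift-invariant class of maps, we prove that the gain in the minimax expected $L^1$ error is at most polylogarithmic. If some method reaches error $\eps$ with $N$ points, then $O(N\log^4(N/\eps))$ independent uniform points suffice for error $O(\eps\log(1/\eps))$. The constants do not depend on the dimension, and both sample complexities are governed by the metric entropy. For arbitrary bounded classes, we prove that randomized designs with uniform marginals cannot improve the algebraic convergence rate in $L^p$, $p<\infty$, if the method is stable under label errors. In that setting the possible gain is $\exp(O(\sqrt{\log N}))$, up to a logarithm of the accuracy, and randomly shifted Sobol points attain a gain of this form in $L^1$. The results concern the number of samples, not the cost of training.
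\end{abstract}

\section{Introduction}
Many tasks in scientific computing require the values of a map $f:Y\to\R$ at a large number of inputs, while each value costs one solution of a differential equation. A common remedy is to compute $f$ on a \emph{training set} $y_1,\dots,y_N$ and to fit a surrogate $g$, such as a deep neural network. If $\mu$ is the distribution of the inputs, the \emph{generalization error} and the \emph{training error} are
\begin{equation}\label{eq:errors}
\er_G=\int_Y|f-g|\,d\mu,\qquad \er_T=\frac1N\sum_{n=1}^N|f(y_n)-g(y_n)|.
\end{equation}
The data are expensive, and the user is free to place the points. It is therefore important to know how much a good placement can achieve.

For numerical integration, it achieves a great deal: quasi-Monte Carlo rules converge faster than Monte Carlo averages by a power of $N$. Following \cite{LMR}, Mishra and Rusch \cite{MR} proposed to carry this advantage over to learning. They trained networks on low-discrepancy sequences in $[0,1]^d$ and used the Koksma--Hlawka inequality to bound $\er_G-\er_T$ by $C(\log N)^d/N$ plus a smoothing tolerance. The constant involves Hardy--Krause variations of the target and of the network. They contrasted this with the customary remainder $N^{-1/2}$ for independent points, and observed clear gains in experiments. Higher-order versions were developed in \cite{LMRS}.

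This is a comparison of two upper bounds. It leaves open whether well-distributed points carry more information about the target than independent ones. The standard general estimate does not decide the matter. If the class of targets has metric entropy $H(\eps)$, then minimizing $\er_T$ over an $\eps$-net reaches error $O(\eps)$ with about
\begin{equation}\label{eq:classical}
H(\eps)/\eps
\end{equation}
independent points, see \cite{BI} and Lemma \ref{lem:select} below. Counting bits only suggests that about $H(\eps)$ points are necessary. For Hardy--Krause classes, the factor $1/\eps$ between these two quantities is exactly the difference between the rates $N^{-1/2}$ and $N^{-1}$.

Much more is known in structured situations, see the surveys \cite{SU,KU26}. Weighted least squares with independent points from a suitable density competes in $L^2$ with approximation from linear subspaces \cite{CM,KU21}. Sparse recovery competes with $n$-term approximation from bounded orthonormal systems \cite{JUV}. Independent points are optimal or nearly optimal for Sobolev spaces \cite{KS} and for periodic anisotropic spaces \cite{AG}. These results treat particular smoothness classes, or take a subspace or a dictionary as the benchmark. We know of no earlier result that compares independent points with all designs and all nonlinear methods on a general class. Our goal is to provide such a comparison, for classes of maps bounded by one. We prove the following.
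\begin{itemize}
\item \emph{Independent points are nearly optimal} (Theorem \ref{thm:main}). Let the class be convex, symmetric and invariant under a transitive compact group, such as the shifts modulo one. Put $\Lambda=\log(2/\eps)$. Then $O(\Lambda^3H(\eps))$ independent points give expected $L^1$ error $O(\Lambda\eps)$ for each target, so the factor $1/\eps$ in \eqref{eq:classical} is replaced by logarithms. Conversely, if any non-adaptive design with $N$ points gives error $\eps$, then $H(18\eps)=O(N\log(N/\eps))$. No smoothness is assumed, and all constants are absolute.
\item \emph{Any good fit generalizes} (Theorem \ref{thm:erm}). If such a class consists of continuous maps and has entropy $H_\infty(\eps)$ in the uniform norm, then $O(H_\infty\log^2(2H_\infty))$ independent points give $\er_G\le\max\{96\,\er_T,28\,\eps\}$, with any fixed confidence, simultaneously for all targets and surrogates in the class.
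\item \emph{Stable methods gain no power of $N$ on any class} (Theorems \ref{thm:stable} and \ref{thm:sharp}). Without convexity or invariance, a method that uses a randomized design with uniform marginals, and is stable under label errors with a fixed constant, can be matched in $L^p$, $p<\infty$, by independent points. The loss is a factor $\exp(O(\sqrt{\log N}))$ and a logarithm of the accuracy. In $L^1$, a loss of this form is unavoidable.
\end{itemize}
The main new ingredient is Lemma \ref{lem:key}. Independent points have difficulty in detecting errors that are large on a small set. In a convex invariant class, many shifted copies of such errors can be superposed without leaving the class. They must share the available entropy, so each copy can carry only a small part of it. This compensates for the small chance of sampling it.

Section \ref{sec:2} describes the setting and a learning algorithm, which is analyzed in Section \ref{sec:3}. Arbitrary classes are treated in Section \ref{sec:4}, and Section \ref{sec:5} contains examples.

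\section{The learning algorithm}\label{sec:2}
\subsection{Problem setup}
Let $(Y,\mu)$ be a standard Borel probability space, and let $\F$ be a nonempty class of Borel maps $f:Y\to[-1,1]$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm. The letter $C$ denotes absolute constants, which may change from line to line.

A \emph{method with $N$ points} draws a random seed $\omega$, independently of the target. The seed determines the \emph{design} $y_1,\dots,y_N\in Y$. The method then returns a surrogate $A_f\in L^1(\mu)$, which is an arbitrary measurable function of $\omega$ and of the labels $f(y_1),\dots,f(y_N)$. Its \emph{error} is
\begin{equation}\label{eq:risk}
\sup_{f\in\F}\E\|f-A_f\|_1 .
\end{equation}
This covers deterministic and scrambled Sobol points, lattices, sparse grids and importance sampling, each combined with any architecture and any optimizer. We speak of \emph{independent points} if the $y_n$ are independent with law $\mu$.

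\subsection{Admissible classes}
\begin{definition}\label{def:adm}
Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $Y$, and let $\mu$ be the invariant probability measure. The class $\F$ is \emph{admissible} if it is convex, $\F=-\F$, and $f\circ\gamma\in\F$ for all $f\in\F$ and $\gamma\in G$.
\end{definition}
The main example is $Y=[0,1)^d$ with shifts modulo one. Others are the dyadic group with digital shifts, the infinite-dimensional torus, and the sphere with rotations. If $\gamma$ is Haar distributed on $G$, then $\gamma y$ and $\gamma^{-1}y$ have law $\mu$ for every $y\in Y$.

An \emph{$\eps$-net} is a subset of $\F$ that has an element within distance $\eps$ of each $f\in\F$. We set
\[
H(\eps)=1+\log\big(\text{least size of an $\eps$-net for }\|\cdot\|_1\big),
\]
and define $H_\infty(\eps)$ in the same way with $\|\cdot\|_\infty$. We also write
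\[
\F_r=\{u\in\F:\|u\|_1\le r\},\qquad d_t(u,v)=\mu\{|u-v|>t\}.
\]

\subsection{Training on independent points}
Fix $0<\eps\le1/2$ with $H(\eps)<\infty$, and a finite $\eps$-net $\mathcal N$ for $\|\cdot\|_1$. Put
\[
\Lambda=\log(2/\eps),\qquad I=\lceil\log_2(1/\eps)\rceil,\qquad t_i=2^i\eps .
\]
For $r\ge\eps$ and $1\le i<I$, fix a maximal set $P_{r,i}\subset\F_r$ whose distinct elements satisfy $d_{t_i}(u,v)>2^{15}\eps/t_i$. Lemma \ref{lem:key} will show that these sets are finite. The following algorithm fits the residual separately at each height $t_i$ and then merges the fits.

\begin{algorithm}\label{alg}{\bf Learning from independent points}
\begin{description}
\item[Inputs:] An admissible class $\F$, an accuracy $\eps$, a batch size $m$ and a threshold $r_0\ge\eps$.
\item[Goal:] Approximate an unknown $f\in\F$ in $L^1(\mu)$.
\item[Step 1:] Set $g=0$ and $r=1/2$.
\item[Step 2:] If $r<r_0$, return $g$. Otherwise evaluate $u=(f-g)/2$ at $m$ new independent points. For $1\le i<I$, choose $v_i\in P_{r,i}$ to minimize the number of these points at which $|u-v_i|>t_i$.
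\item[Step 3:] Set $w_I=0$. For $i=I-1,\dots,1$, let $w_i(y)$ be the point of the interval $[w_{i+1}(y)-t_{i+1},\,w_{i+1}(y)+t_{i+1}]$ nearest to $v_i(y)$.
\item[Step 4:] Replace $g$ by an element of $\mathcal N$ nearest to $g+2w_1$ in $L^1(\mu)$. Halve $r$ and go to Step 2.
\end{description}
\end{algorithm}
Ties are always broken by a fixed ordering. Successive localization with finite nets goes back to Le Cam and Birg\'e, see \cite{Birge}.

\section{Analysis of training on independent points}\label{sec:3}
\subsection{Preliminaries}
We begin with a standard estimate for the selection from a finite list.
\begin{lemma}\label{lem:select}
Let $\phi_v:Y\to[0,1]$, $v\in P$, be finitely many measurable maps, and let $\hat v$ minimize the average of $\phi_v$ over $m$ independent points. Then, with probability at least $1-2\delta$,
\[
\int\phi_{\hat v}\,d\mu\le4\min_{v\in P}\int\phi_v\,d\mu+\frac{4\log(|P|/\delta)}m .
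\]
\end{lemma}
\begin{proof}
Let $a_v$ be the integral of $\phi_v$ and $\hat a_v$ its sample average. By convexity, $\int e^{-\phi_v}d\mu\le e^{-a_v/2}$ and $\int e^{\phi_v}d\mu\le e^{2a_v}$. By Markov's inequality, $a_v\le2\hat a_v+2\log(|P|/\delta)/m$ for all $v$, except with probability $\delta$. Likewise, a fixed minimizer $v^*$ of $a_v$ satisfies $\hat a_{v^*}\le2a_{v^*}+\log(1/\delta)/m$, except with probability $\delta$. It remains to use $\hat a_{\hat v}\le\hat a_{v^*}$.
\end{proof}

We also use three standard facts about mutual information, see \cite{PW}.
\begin{itemize}
\item[(I1)] If $X_1,\dots,X_J$ are independent and $Q$ takes at most $n$ values, then $\sum_j\MI(X_j;Q)\le\log n$.
\item[(I2)] If $W_1,\dots,W_\ell$ are conditionally independent given $u$, then $\MI(u;W_1,\dots,W_\ell)\le\sum_l\MI(u;W_l)$.
\item[(I3)] If $u$ is uniform on a finite set $P$ and can be recovered from $W$ with probability at least $0.9$, then $\MI(u;W)\ge0.4\log|P|$.
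\end{itemize}
Fact (I3) is trivial for $|P|=1$. For $|P|\ge2$ it follows from Fano's inequality, because the binary entropy of $0.1$ is less than $\frac12\log2$.

\subsection{A lower bound for every training set}
An exact label contains infinitely many bits, so a bound on the entropy does not follow from counting alone. For deterministic methods, the next lemma is a weak form of Carl's inequality \cite{Carl}. To include randomized methods, we blur the labels by a perturbation drawn from the class itself.

\begin{lemma}\label{lem:lower}
Let $\F$ be convex and symmetric. If a method with $N\ge1$ points has error at most $\eps\in(0,1/2]$, then
\[
H(18\eps)\le2+N\log(20N^2/\eps).
\]
\end{lemma}
\begin{proof}
Let $P\subset\F$ be finite, with pairwise $L^1$ distances larger than $18\eps$. Put $n=4N$. Independently, draw $f_0,\dots,f_n$ uniformly from $P$ and $\xi_1,\dots,\xi_n$ uniformly from $[-1,1]$. The target
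\[
f=\frac12f_0+\frac{\eps}{2n}\sum_{j=1}^n\xi_jf_j
\]
belongs to $\F$, and $\|2f-f_0\|_1\le\eps$. With probability at least $3/4$ we have $\|f-A_f\|_1\le4\eps$. In that case $f_0$ is the only element of $P$ within $9\eps$ of $2A_f$. We may therefore fix a seed, and hence a design, for which $f_0$ is recovered from the labels with probability at least $3/4$.

Let $z_j\in\R^N$ be the label vector of $f_j$. From any finite family of vectors, one can choose a basis of its span that has maximal volume. By Cramer's rule, all vectors of the family have coordinates in $[-1,1]$ in this basis. Hence at least $n+1-N$ of the indices $j\in\{0,\dots,n\}$ satisfy $z_j\in\sum_{i\ne j}[-1,1]z_i$. By exchangeability,
\[
z_0\in Z:=\sum_{j=1}^n[-1,1]z_j
\]
with probability at least $3/4$. So, with probability at least $1/2$, this inclusion holds and $f_0$ is recovered.

Now condition on $f_1,\dots,f_n$. Choose a basis of maximal volume among $z_1,\dots,z_n$. Let $k\le N$ be its size, and let $\Pi$ be the set of its combinations with coefficients in $[-1,1]$. Then $Z\subset n\Pi$. Condition also on the $\xi_j$ that do not belong to basis vectors. Given $f_0$, the label vector of $2f$ is uniform on $z_0+w+(\eps/n)\Pi$, where $w$ does not depend on $f_0$. If $z_0\in Z$, this set is contained in $w+(n+1)\Pi$. The sets of label vectors that are decoded as different elements of $P$ are disjoint. Comparing $k$-dimensional volumes, with counting measure if $k=0$, we find
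\[
\frac12\le\Prob(z_0\in Z\text{ and }f_0\text{ is recovered})\le\frac1{|P|}\Big(\frac{n(n+1)}\eps\Big)^N .
\]
Thus $|P|\le2(20N^2/\eps)^N$. A maximal set $P$ is an $18\eps$-net.
\end{proof}

\subsection{On the entropy of large values}
A map in $\F_r$ exceeds the height $t$ on a set of measure at most $r/t$. We show that describing the map to precision $t$ takes only the same fraction $r/t$ of the entropy of the class, up to a logarithm. The proof borrows the median decoding of CountSketch \cite{CCF} and the direct-sum use of mutual information from \cite{BJKS}.

\begin{lemma}\label{lem:key}
Let $\F$ be admissible, $0<\eps\le r$ and $t\ge2\eps$. Let $P\subset\F_r$ be finite and nonempty.
\begin{itemize}
\item[(a)] If $d_t(u,v)>2^{15}\eps/t$ for all distinct $u,v\in P$, then
\[
\log|P|\le C\,\frac rt\,H(\eps)\log\frac t\eps .
\]
\item[(b)] Suppose that $\F$ consists of continuous maps, and let $X\subset Y$ have at most $n$ points. If $\max_X|u-v|>t$ for all distinct $u,v\in P$, then
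\[
\log|P|\le C\,\frac rt\,H_\infty(\eps)\log(2n).
\]
\end{itemize}
\end{lemma}
\begin{proof}
In case (a) we use the norm $\|\cdot\|_1$ and write $H=H(\eps)$. In case (b) we use $\|\cdot\|_\infty$ and write $H=H_\infty(\eps)$. We may assume that $H<\infty$, and we fix a smallest $\eps$-net. Distinct elements of $P$ are more than $2\eps$ apart, so $\log|P|\le H$. This proves the lemma for $t<64r$. Assume now that $t\ge64r$, and put
\[
J=\Big\lfloor\frac t{64r}\Big\rfloor\ge\frac t{128r}.
\]

\emph{Step 1: superposition.} Independently, draw $u_1,\dots,u_J$ uniformly from $P$ and $\gamma_1,\dots,\gamma_J$ from the Haar measure. Put
\[
S=\sum_{j=1}^Ju_j\circ\gamma_j^{-1}.
\]
By admissibility, $S/J\in\F$. Let $Q/J$ be the net element nearest to $S/J$. Then $\|Q-S\|\le J\eps$, and $Q$ is a symmetric function of the $J$ independent pairs $(u_j,\gamma_j)$. We call $W=(Q,\gamma_1)$ a \emph{sketch} of $u_1$. By (I1) and symmetry,
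\begin{equation}\label{eq:info}
\MI(u_1;W)=\MI(u_1;Q\mid\gamma_1)\le\MI(u_1,\gamma_1;Q)\le H/J .
\end{equation}
The sketch determines $V=Q\circ\gamma_1$, and for every $x\in Y$,
\begin{equation}\label{eq:split}
V(x)-u_1(x)=\sum_{j=2}^Ju_j(\gamma_j^{-1}\gamma_1x)+(Q-S)(\gamma_1x).
\end{equation}
Given $u_1$, the sum in \eqref{eq:split} has mean absolute value at most $Jr\le t/64$. Its absolute value therefore exceeds $t/4$ with conditional probability at most $1/16$.

\emph{Step 2: the rounding error.} Define
\[
B=\{y:|Q(y)-S(y)|>t/4\},\qquad\beta(u,x)=\Prob(\gamma_1x\in B\mid u_1=u).
\]
In case (b), the set $B$ is empty and $\beta=0$. In case (a),
\[
\bar\beta:=\E\mu(B)\le4J\eps/t\le1/16 .
\]
We show that $B$ cannot depend much on a single summand. Put
\[
\psi(y)=\Prob(y\in B),\qquad\psi(y;u,\gamma)=\Prob(y\in B\mid u_1=u,\gamma_1=\gamma).
\]
Fix $y$. By symmetry, $\psi(y;u_j,\gamma_j)-\psi(y)$ is the orthogonal projection of the random variable $\mathbf 1_B(y)$ onto the centered functions of $(u_j,\gamma_j)$. These $J$ subspaces are mutually orthogonal. Bessel's inequality gives
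\[
J\,\E\big(\psi(y;u_1,\gamma_1)-\psi(y)\big)^2\le\psi(y).
\]
Since $\gamma x$ has law $\mu$, we have $\beta(u,x)-\bar\beta=\E_\gamma[\psi(\gamma x;u,\gamma)-\psi(\gamma x)]$. Jensen's inequality and the substitution $y=\gamma x$ yield
\[
\E\int_Y\big(\beta(u_1,x)-\bar\beta\big)^2d\mu(x)\le\int_Y\E\big(\psi(y;u_1,\gamma_1)-\psi(y)\big)^2d\mu(y)\le\frac{\bar\beta}J\le\frac{4\eps}t .
\]
Consequently,
\begin{equation}\label{eq:bad}
\E\,\mu\{x:\beta(u_1,x)>1/8\}\le1024\,\eps/t .
\end{equation}
In both cases, \eqref{eq:split} shows that
\begin{equation}\label{eq:good}
\Prob\big(|V(x)-u(x)|>t/2\mid u_1=u\big)\le1/4\qquad\text{whenever }\beta(u,x)\le1/8 .
\end{equation}

\emph{Step 3: decoding.} Draw $u$ uniformly from $P$. Given $u$, draw an odd number $\ell$ of independent sketches of $u$, and let $\hat u$ be the pointwise median of the corresponding maps $V$. By \eqref{eq:good} and Hoeffding's inequality,
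\[
\Prob\big(|\hat u(x)-u(x)|>t/2\mid u\big)\le e^{-\ell/8}\qquad\text{whenever }\beta(u,x)\le1/8 .
\]

In case (a), take the least odd $\ell\ge8\log(t/\eps)$. With \eqref{eq:bad} we get $\E\,d_{t/2}(\hat u,u)\le1025\,\eps/t$. Hence $d_{t/2}(\hat u,u)\le2^{14}\eps/t$ with probability at least $0.9$. Since $d_t(u,v)\le d_{t/2}(\hat u,u)+d_{t/2}(\hat u,v)$, at most one element of $P$ is that close to $\hat u$.

In case (b), take the least odd $\ell\ge8\log(10n)$. Then $\max_X|\hat u-u|\le t/2$ with probability at least $0.9$. Again at most one element of $P$ has this property.

In both cases $u$ is recovered from the sketches with probability at least $0.9$. By (I2), (I3) and \eqref{eq:info},
\[
0.4\log|P|\le\ell H/J\le128\,\ell Hr/t .\qedhere
\]
\end{proof}
The bounds contain no additive constant, so they force $|P|=1$ when $t$ is large. This is what makes rates faster than $N^{-1}$ accessible.

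\subsection{Estimates on the generalization error of Algorithm \ref{alg}}
\begin{theorem}\label{thm:main}
Let $\F$ be an admissible class of maps bounded by one. Let $0<\eps\le1/2$ and $\Lambda=\log(2/\eps)$.
\begin{itemize}
\item[(a)] If $H(\eps)<\infty$, then Algorithm \ref{alg}, with suitable $m$ and $r_0$, uses at most $C\Lambda^3H(\eps)$ independent points and has error at most $C\Lambda\eps$.
\item[(b)] If some method with $N\ge1$ points has error at most $\eps$, then some method with at most
\[
CN\Lambda^3\log(N/\eps)
\]
independent points has error at most $C\Lambda\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $H=H(\eps)$ and $\delta=\eps/(2I^2)$, so that $I+\log(1/\delta)\le C\Lambda$. Consider a round that starts with $\|f-g\|_1\le2r$, as the first one does. Then $u=(f-g)/2\in\F_r$. By maximality of $P_{r,i}$ and Lemma \ref{lem:key}(a),
\[
\min_{v\in P_{r,i}}d_{t_i}(u,v)\le2^{15}\eps/t_i,\qquad t_i\log|P_{r,i}|\le C\Lambda Hr .
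\]
If $|P_{r,i}|=1$, then $v_i$ attains this minimum. All other levels satisfy $t_i\le C\Lambda Hr$, so the sum of their heights is also at most $C\Lambda Hr$. We apply Lemma \ref{lem:select} at these levels, with $\phi_v=\mathbf 1_{\{|u-v|>t_i\}}$. With probability at least $1-2I\delta$,
\begin{equation}\label{eq:levels}
\sum_{i<I}t_i\,d_{t_i}(u,v_i)\le C\Lambda\eps+\frac{C\Lambda^2Hr}m .
\end{equation}

Next we examine Step 3 at a fixed point $y$. Let $i\in\{1,\dots,I\}$ be the least index such that $|u(y)-v_j(y)|\le t_j$ for all $i\le j<I$. We claim that $|u(y)-w_j(y)|\le t_j$ for $i\le j\le I$. This holds for $j=I$, because $t_I\ge1$. If it holds for $j+1$, then $u(y)$ lies in the interval that defines $w_j(y)$, and projecting $v_j(y)$ onto this interval does not increase its distance from $u(y)$. This proves the claim.

Moreover, $|w_1(y)-w_i(y)|\le\sum_{j=2}^it_j\le2t_i$, and hence $|u(y)-w_1(y)|\le3t_i$. If $i=1$, this bound is $6\eps$. Otherwise it is $6t_{i-1}$, and $|u(y)-v_{i-1}(y)|>t_{i-1}$. Integration gives
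\[
\|u-w_1\|_1\le6\eps+6\sum_{i<I}t_i\,d_{t_i}(u,v_i).
\]
The new iterate $g'$ satisfies $\|f-g'\|_1\le2\|f-g-2w_1\|_1+\eps=4\|u-w_1\|_1+\eps$. By \eqref{eq:levels}, there is an absolute constant $C_0\ge1$ with
\[
\|f-g'\|_1\le C_0\Lambda\eps+C_0\Lambda^2Hr/m .
\]
Choose $m=\lceil2C_0\Lambda^2H\rceil$ and $r_0=2C_0\Lambda\eps$. Since $r\ge r_0$, we obtain $\|f-g'\|_1\le r$, which is the hypothesis of the next round.

There are at most $I$ rounds, so at most $Im$ points are used. Except with probability $2I^2\delta=\eps$, the output is within $2r_0$ of $f$. It is always within $2$ of $f$. The expected error is thus at most $2r_0+2\eps$.

(b) If $18\eps>1/2$, the zero map suffices. Otherwise we apply (a) with accuracy $18\eps$ and use Lemma \ref{lem:lower}.
\end{proof}

\begin{remark}
Suppose that some designs achieve error $O(N^{-\alpha}(\log N)^\beta)$ on an admissible class, with $\alpha>0$ and $\beta\ge0$. Then $M$ independent points achieve
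\[
O\big(M^{-\alpha}(\log M)^{\beta+4\alpha+1}\big).
\]
So no design has a better algebraic rate. Since the constants in Theorem \ref{thm:main} are absolute, a sample complexity that is polynomial in $d$ and $1/\eps$ also carries over to independent points. For exponentially convergent methods the theorem says less, because $\Lambda$ is then a power of $N$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{lem:lower} only uses that the labels are linear in $f$. Part (b) therefore also holds if the competing method evaluates $N$ arbitrary linear functionals chosen in advance.

Adaptive methods can be included if they read each label to only $b$ bits. Indeed, let such a method have error $\eps$, and let $P\subset\F$ be finite with pairwise distances larger than $4\eps$. For some seed, half of the elements of $P$ are approximated within $2\eps$, and these produce different transcripts. Hence $H(4\eps)\le2+bN$, and part (a) applies.
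\end{remark}

\subsection{Estimates for every well-trained surrogate}
Algorithm \ref{alg} is not the way in which networks are trained. Under a hypothesis in the uniform norm, Lemma \ref{lem:key} also controls every surrogate in the class that fits the data, however it was found. For finite-dimensional subspaces, inequalities of this kind are known as $L^1$ discretization theorems, see \cite{BLM,DKT}.

\begin{theorem}\label{thm:erm}
Let $\F$ be an admissible class of continuous maps. Let $\eps>0$, $H=H_\infty(\eps)<\infty$ and $0<\delta\le1/2$. Draw $M\ge CH\log^2(2H/\delta)$ independent training points. With probability at least $1-\delta$, all $f,g\in\F$ satisfy
\[
\er_G\le\max\{96\,\er_T,\;28\,\eps\}.
\]
\end{theorem}
\begin{proof}
Let $r=14\eps$, and let $\mu_M$ be the empirical measure. Lemma \ref{lem:key}(b), with $P=\{0,u\}$ and $n=1$, shows that $\|u\|_\infty\le C_1H\eps$ for all $u\in\F_r$, with an absolute constant $C_1\ge2$. Let $T$ be the set of heights $2^i\eps\le C_1H\eps$ with $i\ge1$. Then $|T|\le C\log(2H)$. By the same lemma, for $t\in T$ and on any $2M$ points, $\F_r$ has a uniform $t$-net with at most $e^{h_t}$ elements, where $h_t=C(\eps/t)H\log(4M)$. Put
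\[
\theta_t=\frac{4h_t+4\log(2|T|/\delta)+8}M .
\]
Fix a countable subset of $\F_r$ that is dense in the uniform norm. We claim that, except with probability $\delta/|T|$, all $u$ in this subset satisfy
\begin{equation}\label{eq:tail}
\mu\{|u|>3t\}\le8\mu_M\{|u|>t\}+\theta_t .
\end{equation}

We use the double sampling argument of \cite{VC}. Let $\mu'_M$ be the empirical measure of a second, independent sample. If $u$ violates \eqref{eq:tail}, then $\mu\{|u|>3t\}\ge8/M$. By Chebyshev's inequality, with probability at least $1/2$ over the second sample,
\begin{equation}\label{eq:ghost}
\mu'_M\{|u|>3t\}>4\mu_M\{|u|>t\}+\theta_t/2 .
\end{equation}
Pair the $n$-th points of the two samples, and condition on the unordered pairs. Choose a net on these $2M$ points. Let $v$ be a net element within $t$ of $u$, and put $E_v=\{|v|>2t\}$. On the $2M$ points we have $\{|u|>3t\}\subset E_v\subset\{|u|>t\}$. So \eqref{eq:ghost} implies
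\[
\Sigma_v:=M\mu'_M(E_v)-4M\mu_M(E_v)>M\theta_t/2 .
\]
For fixed $v$, the pairs contribute independently to $\Sigma_v$. A pair contributes $0$ if it misses $E_v$ and $-3$ if it lies in $E_v$. Otherwise it contributes $1$ or $-4$ with equal probability. As $e^{1/2}+e^{-2}<2$, we have $\E e^{\Sigma_v/2}\le1$. Therefore \eqref{eq:tail} fails with probability at most $2e^{h_t-M\theta_t/4}\le\delta/|T|$, as claimed.

Assume now that \eqref{eq:tail} holds for all $t\in T$. For $u\in\F_r$ we have the pointwise bounds
\[
|u|\le6\eps+3\sum_{t\in T}t\,\mathbf 1_{\{|u|>3t\}},\qquad\sum_{t\in T}t\,\mathbf 1_{\{|u|>t\}}\le2|u| .
\]
Furthermore, if the constant in the condition on $M$ is large enough,
\[
3\sum_{t\in T}t\,\theta_t\le\frac{C\eps H}M\Big(\log(2H)\log(4M)+\log\frac{2|T|}\delta\Big)\le\eps .
\]
It follows that $\|u\|_1\le7\eps+48\int|u|\,d\mu_M$ on the dense subset, and by continuity on all of $\F_r$. If $\|u\|_1=14\eps$, this gives $\|u\|_1\le96\int|u|\,d\mu_M$. By scaling, the latter inequality holds for every $u\in\F$ with $\|u\|_1\ge14\eps$. We conclude by taking $u=(f-g)/2$.
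\end{proof}

For example, if $H_\infty(\eps)=O(\eps^{-1/\alpha})$, then $\er_G\le96\,\er_T+O(M^{-\alpha}(\log M)^{2\alpha})$ with probability at least $1-1/M$. Here $\alpha>0$ may be arbitrarily large.

\section{Arbitrary classes of maps}\label{sec:4}
\subsection{Estimates for stable methods}
We now drop convexity and invariance, and restrict the competing method instead. Let $1\le p<\infty$.

\begin{definition}
A design is \emph{balanced} if $\frac1N\sum_n\Prob(y_n\in E)=\mu(E)$ for all measurable $E$. A method is \emph{$(K,\eps)$-stable in $L^p$} if
\[
\E\|f-A_h\|_p\le\eps+K\|f-h\|_p
\]
for all $f\in\F$ and all measurable $h:Y\to[-1,1]$. Here $A_h$ is the output when the labels are taken from $h$.
\end{definition}
Randomly shifted point sets, scrambled nets and Latin hypercube samples are balanced. One may think of $h$ as the map computed by an inexact solver.

\begin{remark}
Stability in $L^1$ follows from a bound of the type studied in \cite{MR}, provided that it is uniform. Suppose that every realization of a balanced design satisfies $\er_G\le K_0\er_T+\eps_0$ for all $f\in\F$ and all networks $g$ of a given class. Suppose that each $f\in\F$ is within $\eps_0$ of such a network in $L^1$, and that training minimizes the empirical $L^1$ loss against $h$ up to $\eps_0$. The triangle inequality gives $\E\er_T\le2\|f-h\|_1+2\eps_0$ for the trained network. The method is thus $(2K_0,(2K_0+1)\eps_0)$-stable.
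\end{remark}

\begin{theorem}\label{thm:stable}
Let $\F$ be any class of measurable maps bounded by one. Suppose that a method with a balanced design of $N\ge1$ points is $(K,\eps)$-stable in $L^p$, where $K\ge1$ and $0<\eps\le1/2$. Then, for every integer $k\ge1$, there is a method $A'$ with at most
\[
Ck\,N^{1+1/k}\log(kN/\eps)
\]
independent points such that $\sup_{f\in\F}\E\|f-A'_f\|_p\le(480K)^{k+1}\eps$.
\end{theorem}
\begin{proof}
For $0\le j\le k$ define
\[
\rho_j=(20N)^{-j/k},\qquad\eta_j=(480K)^j\eps,\qquad\tau_j=\eta_j\rho_j^{-1/p},
\]
and put $D_j(f,g)=\|\min\{|f-g|,\tau_j\}\|_p$. For $g\in\F\cup\{0\}$, let $\mathcal B_j(g)=\{f\in\F:D_j(f,g)\le\eta_j\}$.

\emph{Step 1: the given method bounds the local entropy.} Let $P\subset\mathcal B_j(g)$ be finite, with pairwise $L^p$ distances larger than $60K\eta_j$. We claim that
\begin{equation}\label{eq:list}
|P|\le\tfrac54(4N/\eps)^{q},\qquad q=\lfloor10N\rho_j\rfloor .
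\end{equation}
For $f\in P$, the set $E_f=\{|f-g|>\tau_j\}$ has measure at most $\rho_j$. Define $h_f=g$ outside $E_f$. On $E_f$, let $h_f$ be $f$ rounded towards zero to a multiple of $\eps$. Then $\|f-h_f\|_p\le\eta_j+\eps\le2\eta_j$.

By stability and Markov's inequality, $\|f-A_{h_f}\|_p\le30K\eta_j$ with probability at least $0.9$. As the design is balanced, at most $q$ of its points lie in $E_f$ with probability at least $0.9$. Hence there is a seed for which both events hold for at least $0.8|P|$ elements $f$. By separation, the corresponding maps $h_f$ have distinct label vectors. Each of these vectors arises from that of $g$ by replacing at most $q$ entries with multiples of $\eps$ in $[-1,1]$. There are at most $(1+3N/\eps)^q$ such vectors, and \eqref{eq:list} follows.

Fix a maximal set $P_j(g)$ of this kind, and put $P_j(g)=\{0\}$ if $\mathcal B_j(g)$ is empty. Every $f\in\mathcal B_j(g)$ is within $60K\eta_j$ of $P_j(g)$ in $L^p$.

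\emph{Step 2: refinement with independent points.} Start with $g_0=0$. Since $\tau_0=\eta_0$, the target $f$ lies in $\mathcal B_0(g_0)$. Given $g_j$ with $j<k$, choose $g_{j+1}\in P_j(g_j)$ to minimize the average of
\[
\phi_v=\min\{|f-v|/\tau_{j+1},1\}^p
\]
over $m$ new independent points. Put $\delta=\eps/(2k)$. If $f\in\mathcal B_j(g_j)$, then Lemma \ref{lem:select} gives, with probability at least $1-2\delta$,
\[
\Big(\frac{D_{j+1}(f,g_{j+1})}{\tau_{j+1}}\Big)^p\le4\Big(\frac{60K\eta_j}{\tau_{j+1}}\Big)^p+\frac{4\log(|P_j(g_j)|/\delta)}m .
\]
The first term equals $4\cdot8^{-p}\rho_{j+1}\le\rho_{j+1}/2$. We have $\rho_j/\rho_{j+1}\le20N^{1/k}$ and $1/\rho_{j+1}\le20N$. By \eqref{eq:list}, the second term is therefore at most $\rho_{j+1}/2$ for $m=\lceil CN^{1+1/k}\log(kN/\eps)\rceil$. Thus $f\in\mathcal B_{j+1}(g_{j+1})$.

For $j=k$ we have $q=0$, so $P_k(g_k)$ has a single element, which we return. Except with probability $\eps$, it is within $60K\eta_k$ of $f$. The expected error is at most $60K\eta_k+2\eps\le(480K)^{k+1}\eps$.
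\end{proof}

\begin{remark}
For fixed $K$, the choice $k=\lceil\sqrt{\log N}\rceil$ loses a factor $\exp(O(\sqrt{\log N}))$ in the error. It loses a factor of the same form, times $\log(2/\eps)$, in the number of points. Suppose more generally that there are balanced stable methods for $N=2,4,8,\dots$ with $K=N^{o(1)}$ and $\eps=N^{-\alpha+o(1)}$, $\alpha>0$. Taking $k$ fixed but arbitrarily large, we see that $M$ independent points achieve the error $M^{-\alpha+o(1)}$.
\end{remark}

\subsection{Sharpness of the estimate}
The exponential dependence on $k$ in Theorem \ref{thm:stable} is necessary. Our example iterates the secret sharing of a sign as a product of random signs. Hiding information from independent samples while revealing it to correlated ones is a known device in learning theory, see \cite{ELSW}.

\begin{theorem}\label{thm:sharp}
Let $K\ge16$, let $k\ge1$ be an integer and let $R$ be a power of two. Put $N=2(4R)^{2k}$ and $\eps=(8/K)^k/N$. There is a finite class of maps $[0,1)^d\to[-1,1]$ with the following properties, for the uniform measure. The first $N$ Sobol points, with a uniform random shift modulo one, admit a method that is $(K,\eps)$-stable in $L^1$. Every method with at most $RN$ independent points has error at least $\frac12(K/8)^k\eps$.
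\end{theorem}
\begin{proof}
\emph{The class.} Put $b=4R^2$, so that $N=2(4b)^k$. Cut the cube along the first coordinate into $N$ equal \emph{cells}, and cut each cell in the same way into $b$ equal \emph{subcells}. Choose disjoint regions $Y_0,\dots,Y_k$, where $Y_j$ consists of $(4b)^{k-j}$ cells. To each subcell $v$ of $Y_{j+1}$, assign four cells of $Y_j$, using each cell once. For $1\le l\le b$, the $l$-th subcells of these four cells form a \emph{family} of children of $v$. This defines a forest whose roots are the subcells of $Y_k$.

An assignment of signs to the subcells is \emph{legal} if the product of the signs in every family equals the sign of its parent. Put $a_j=(bK/2)^{j-k}$. The class consists of the maps that equal $a_j$ times the sign on each subcell of $Y_j$, for a legal assignment, and vanish outside the regions.

\emph{The stable method.} The first coordinates of the $N$ Sobol points are $0,1/N,\dots,(N-1)/N$ in some order. After the shift, each cell contains one point, which is uniform in that cell. All these points lie in subcells with the same index $l$. For a subcell $v$ of $Y_{j+1}$, the design thus meets all four members of one family. On $v$ we return $a_{j+1}$ times the product of the signs of these four labels, with the convention $\operatorname{sign}0=1$. Elsewhere we return zero.

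The error on $Y_0$ is $a_0/2=\eps$. The output on $v$ is wrong only if $|h-f|\ge a_j$ at one of the four points. This has probability at most $N/a_j$ times the integral of $|h-f|$ over the four cells. A wrong sign on $v$ costs $2a_{j+1}/(bN)$. As $2a_{j+1}/(ba_j)=K$, summation over $v$ proves stability.

\emph{Independent points.} Choose the signs of the roots independently and uniformly. Given the sign of a parent, choose its families independently and uniformly subject to the constraint. Given the sample points, call a subcell \emph{exposed} if it contains a point, or if all four members of one of its families are exposed.

If $v$ is not exposed, then the law of the labels observed in its subtree does not depend on the sign of $v$. This follows by induction from the leaves. Indeed, each family has a member that is not exposed. The signs of the other three members are independent and uniform, whatever the sign of $v$. By induction, the sign of the remaining member does not affect the law of the observations.

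A \emph{witness} of $v$ is either $\{v\}$ or a union of witnesses of the four members of one family. Then $v$ is exposed exactly if all subcells of one of its witnesses are sampled. Any $n$ distinct subcells are all sampled with probability at most $\pi^n$, where $\pi=RN/(bN)=1/(4R)$. For $v\subset Y_j$, let $\sigma_j$ be the sum of $\pi^{|W|}$ over its witnesses $W$. Then
\[
\sigma_0=\pi,\qquad\sigma_{j+1}\le\pi+b\sigma_j^4 .
\]
Since $16b\pi^3=1/R\le1$, induction gives $\sigma_j\le2\pi\le1/2$. So each root is unexposed with probability at least $1/2$, and in that case its sign is uniform given all the data. As $a_k=1$ and $\mu(Y_k)=1/N$, the expected error is at least $1/(2N)=\frac12(K/8)^k\eps$.
\end{proof}

For $K=16$ and $R=2^k$ we have $N=2^{2k^2+4k+1}$. Even with $2^k$ times as many independent points, the error is larger by the factor $2^{k-1}=\exp(\Theta(\sqrt{\log N}))$. Taking $k=1$ and $K\to\infty$ shows that the bound in Theorem \ref{thm:stable} must depend on the stability constant.

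\section{Examples}\label{sec:5}
\subsection{Maps of bounded Hardy--Krause variation}
Let $d\ge2$. A periodic box in $[0,1)^d$ is a product of half-open arcs, where the full circle is allowed. Let $\mathcal V$ consist of all integrals of indicators of periodic boxes against signed measures of total variation at most one. This class is admissible. By the fundamental theorem of calculus in each variable, it contains every $f\in C^d([0,1]^d)$, periodic or not, with $|f(1,\dots,1)|+V_{HK}(f)\le1$.

The indicator of a periodic box is a signed sum of at most $3^d$ indicators of orthants $\{y\ge a\}$. Each element of $\mathcal V$ is therefore of the form $c_1F_1-c_2F_2$, with distribution functions $F_i$ and $0\le c_i\le3^d$. Distribution functions on $[0,1]^d$ have $L^2$ entropy $O_d(\eps^{-1}\log^d(1/\eps))$ by \cite{BGL}. Theorem \ref{thm:main}(a) now shows that $M$ independent points achieve the error
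\[
O_d\big((\log M)^{d+4}/M\big).
\]
Up to logarithms, this is the rate of the low-discrepancy remainder in \cite{MR}.

\subsection{Deep networks of unrestricted width}
Consider sigmoid networks of fixed depth whose input is $(\cos2\pi y^{(j)},\sin2\pi y^{(j)})_{j\le d}$. Bound the bias and the Euclidean norm of the incoming weights of each hidden neuron, and bound the $\ell^1$ norm of the output weights by one. There is no output bias, and the widths are free. This class is convex and symmetric. A shift of $y$ rotates the input, so the class is admissible. Theorems \ref{thm:main} and \ref{thm:erm} apply for every depth, dimension and weight bound. Theorem \ref{thm:main}(b) does so without any knowledge of the entropy of the class.

\subsection{On the hypotheses}
The following examples are on the circle.
\begin{itemize}
\item \emph{Convexity is needed in Theorem \ref{thm:main}(a).} The indicators of half circles, together with their negatives, have entropy $O(\log(1/\eps))$. However, $M$ independent points fail to distinguish two half circles at offset $1/(4M)$ with probability at least $1/2$. The error is thus at least of order $1/M$.
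\item \emph{Invariance is needed in Theorem \ref{thm:main}(b).} Take the maps bounded by one that are constant on each of $N$ equal subintervals of $[0,\rho)$ and vanish elsewhere. They are determined by $N$ points. With at most $N/(2\rho)$ independent uniform points, the error is at least $\rho/2$.
\item \emph{In Theorem \ref{thm:erm}, $H_\infty$ cannot be replaced by the $L^1$ entropy.} Take the maps $(c+u)/2$, where $|c|\le1$ and $u$ is continuous with $\|u\|_\infty\le1$ and $\|u\|_1\le\eps$. This class is admissible and has $H(\eps)=O(\log(1/\eps))$. On any finite set, one of its elements vanishes although it has $L^1$ norm at least $(1-\eps)/2$.
\end{itemize}

\section{Conclusion}
We have compared independent training points with designed ones in terms of the best accuracy that the data permit. On bounded, convex, symmetric and invariant classes, the number of samples needed for a given expected $L^1$ error is the metric entropy, up to logarithmic factors in the count and in the accuracy. Independent uniform points attain this bound, and no design chosen in advance does better. On arbitrary bounded classes, balanced designs with stable methods do not improve the algebraic rate either, although their advantage can exceed every power of $\log N$.

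These results are consistent with the experiments in \cite{MR}. They leave room for constant and logarithmic gains, which matter when each sample requires a flow simulation. They also leave room for larger gains with a particular optimizer that does not use independent data well.

The analysis has limitations. The learners of Theorems \ref{thm:main} and \ref{thm:stable} know the class and search exponentially long lists, and Theorem \ref{thm:erm} does not say how a small training error is to be reached. Theorem \ref{thm:main} is restricted to the $L^1$ error, and we do not claim that its powers of the logarithm are optimal.

\end{document}
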